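# The Regret Constant of Thompson Sampling in Matching Markets Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit learning for two-sided matching markets, players learn their preferences from repeated matches. Kong, Yin and Li proposed conflict-avoiding Thompson sampling (CA-TS) for this problem and bounded its stable regret by $O(\log^2T)$. We ask how far this guarantee can be sharpened. We first improve it to $O(\log T)$. We then show that the coefficient of $\log T$, which has a closed form for a single player, cannot be computed. We construct markets with the same size and rankings, differing in only two mean rewards, in which CA-TS simulates a counter machine. One player's stable regret is eventually at least $c\log T$ if the machine halts and at most $-c\log T$ if it does not. It is also undecidable whether CA-TS approaches the player-optimal stable matching at a polynomial rate.

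## 1 Introduction

Two-sided matching markets model hiring, school admission and similar allocation problems, and stability is their standard solution concept [Gale and Shapley, 1962]. When one side has to learn its preferences, the market becomes a multi-player bandit problem in which the other side's rankings decide collisions [Das and Kamenica, 2005; Liu et al., 2020].

For a single player, Thompson sampling (TS) is understood down to the leading constant. With Bernoulli rewards its regret is
$$\Big(\sum_{j:\mu_j<\mu^*}\frac{\mu^*-\mu_j}{\mathrm{KL}(\mu_j,\mu^*)}+o(1)\Big)\log T$$
[Lai and Robbins, 1985; Kaufmann et al., 2012; Agrawal and Goyal, 2013].

Kong et al. [2022] brought TS to decentralized markets. Their algorithm CA-TS has regret $O(\log^2T)$ against the player-pessimal stable matching. Three improvements suggest themselves: remove one logarithm, find the leading constant, and identify the markets in which CA-TS quickly approaches the player-optimal stable matching.

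We achieve the first and prove that the other two are impossible. CA-TS keeps the market stable in almost every round, but its rare explorations displace other players and change what those players explore next. These interactions can carry out any computation.

**Related Work.** Plausible sets and random delays come from the CA-UCB algorithm of Liu et al. [2021]. Other algorithms reach logarithmic regret under structural assumptions [Sankararaman et al., 2021; Basu et al., 2021] or by coordinating exploration [Zhang et al., 2022; Kong and Li, 2023]. Sankararaman et al. [2021] prove a lower bound of order $N\log T/\Delta^2$. Xu et al. [2026] obtain exact regret constants for centralized serial dictatorships. Our result rules out an exact description of that kind for CA-TS in general markets.

Andrade et al. [2022] show that replicator dynamics in matrix games is Turing complete. Counter machines also yield undecidability for queueing networks and Skorokhod problems [Gamarnik and Katz, 2009; 2010], and reachability is undecidable for systems with piecewise-constant derivatives [Asarin et al., 1995]. These simulations use deterministic dynamics and a chosen initial state. Ours is random and starts from uniform priors. We know of no earlier undecidability result for bandit learning in matching markets.

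We borrow the two-phase clock of Branicky [1995] and the view of TS on a logarithmic time scale used by Fan and Glynn [2022]. Our upper bound adapts the two-phase best-response path of Ackermann et al. [2011] and the analysis of Agrawal and Goyal [2013].

## 2 Setting

There are $N$ players and $K\ge N$ arms. Each arm has a strict, publicly known ranking of the players. Player $p_i$ has an unknown mean $\mu_{i,j}\in[0,1]$ for arm $a_j$. Each player's means are distinct, and $\Delta$ is the smallest difference between two means of one player.

In round $t$, player $p_i$ pulls an arm $A_i(t)$. Each arm accepts its favorite applicant, who *holds* the arm and receives an independent reward in $[0,1]$ with the corresponding mean. Rejected players receive zero and learn nothing about the arm. The holders are then announced.

Let $m_i$ be the worst arm that $p_i$ gets in a stable matching. Its stable regret is
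$$R_i(T)=T\mu_{i,m_i}-\mathbb E[\text{total reward of }p_i\text{ in rounds }1,\dots,T].$$
Let $U(T)$ count the rounds $t\le T$ in which $A(t)$ is not a stable matching, so that $R_i(T)\le\mathbb E\,U(T)$. Let $\bar U(T)$ count those in which $A(t)$ is not the player-optimal stable matching.

## 3 Algorithm

We study Algorithm 1 of Kong et al. [2022], with delay parameter $\lambda\in(0,1)$. Each player keeps a Beta posterior for each arm, initially $\mathrm{Beta}(1,1)$. An arm is *plausible* for a player unless a higher-ranked player held it in the previous round. The first round is arbitrary. In each later round, every player does the following.

1. With probability $\lambda$ it repeats its previous pull.
2. Otherwise it is *active*. It samples its posteriors and pulls the plausible arm with the largest sample.
3. If accepted with reward $X$, it updates that arm's posterior with a $\mathrm{Bernoulli}(X)$ *observation*.

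We call the random choices in step 1 *coins*. An active player makes a *mistake* if it does not pull its best plausible arm.

## 4 Theoretical Results

**Theorem 1.** Let $H=(N+1)\min\{\lambda,1-\lambda\}^{-N(N+1)}+NK/(1-\lambda)$. In every market, for $T\ge2$,
$$R_i(T)\le\mathbb E\,U(T)=O\Big(\frac{HNK\log T}{\lambda^{N-1}\Delta^2}\Big).$$
Moreover, the sequence $U(T)/\log T$ is uniformly integrable.

Thus $\limsup_TR_i(T)/\log T$ is always finite. Fix a two-counter machine for which the set $\mathcal H$ of inputs $n\ge2$ on which it halts is undecidable [Minsky, 1967]. Our main result is the following.

**Theorem 2.** Fix a rational $\lambda\in(0,1)$. There are an integer $N$, a constant $c>0$, and a computable sequence of markets $\mathcal M_n$, each with $N$ players, $N$ arms and rational Bernoulli means. These markets have the same strict rankings, satisfy $\Delta\ge c$, and differ in only two means. Under CA-TS:

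- If $n\in\mathcal H$, then $R_1(T)\ge c\log T$ for all large $T$, and $\bar U(T)=T^{1-o(1)}$ with probability at least $0.9$.
- If $n\notin\mathcal H$, then $R_1(T)\le-c\log T$ for all large $T$, and $\bar U(T)=O(T^{1-c})$ with probability at least $0.9$.

**Corollary.** Let $F$ be a computable rational-valued function of the market such that $R_1(T)\le(F+o(1))\log T$ always holds. Then $F\ge c$ on some market in which $R_1(T)\to-\infty$.

Otherwise, comparing $F(\mathcal M_n)$ with $c$ would decide $\mathcal H$.

Section 5 describes the markets. Appendix A sketches the argument, and Appendices B and C give the proofs.

### 4.1 Discussions

**Hardness.** Players share no observations and have independent priors, so all communication must pass through collisions and vacancies. Stray mistakes never stop, because every vacant arm is plausible for everyone. Finally, we cannot choose the initial state, so the market has to start the computation itself.

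**Regret bound.** For fixed $\lambda$, Theorem 1 replaces the factor $e^{\Theta(N^5)}\log^2T$ in the bound of Kong et al. [2022] by $e^{O(N^2)}\log T$. It also removes their term of order $\Delta^{-6}$, whose necessity they left open. We do not claim that the dependence on $N$ is optimal. By Theorem 2, no computable instance-dependent coefficient is tight up to any multiplicative factor.

**Player-pessimal stable regret.** Player $p_1$ has the same arm in every stable matching of $\mathcal M_n$, so the choice of benchmark does not affect its regret. The statements about $\bar U$ show that no decidable condition characterizes polynomially fast convergence to the player-optimal matching.

## 5 Construction

### 5.1 Cells

The market is a disjoint union of *cells*. A cell $X$ has a *lead* player $p_X$, a *messenger* player $r_X$, and arms $d_X,h_X$. It is either a *source* or a *switch*. A switch also has a *partner* player $q_X$ and an arm $u_X$. Each cell has at most two ordered *children*, which are switches. The rankings begin with these lists.

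| Participant | List |
|---|---|
| $p_X$ | $u_X\succ d_X$ (only $d_X$ for a source) |
| $q_X$ | $d_X\succ u_X$ |
| $r_X$ | $h_X\succ u_{\text{first child}}\succ u_{\text{second child}}$ |
| $d_X$ | $p_X\succ q_X$ (only $p_X$ for a source) |
| $u_X$ | $q_X\succ$ the messengers of the parents of $X$ $\succ p_X$ |
| $h_X$ | $p_X\succ r_X$ |

Unlisted participants follow in any fixed order, except that $p_X$ ranks $h_X$ last.

The lead $p_X$ has mean $0$ for $h_X$ and mean $1-2^{-\kappa_X}$ for $d_X$, where $\kappa_X\ge1$ is chosen later. Every player except a source lead has mean $1$ for its first choice. Unless specified later, the other means are arbitrary rationals consistent with the rankings, and unlisted arms have means below $1/4$.

A switch is *up* if $p_X$ holds $u_X$ and $q_X$ holds $d_X$. It is *down* if they hold these arms the other way round.

### 5.2 Relay Systems

A *relay system* consists of finitely many nodes, a nonnegative integer matrix $M$, and biases $b_w\le\sum_vM_{wv}$. Given functions $Y_v(\tau)$ of $\tau\ge0$, put
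$$\xi_w(\tau)=b_w\tau-\sum_vM_{wv}Y_v(\tau).$$
Three nodes are named $\mathrm{in}$, $\mathrm{start}$ and $\mathrm{out}$. The first two have $\xi_{\rm in}=\zeta\tau-Y_{\rm in}$ and $\xi_{\rm start}=-\eta\tau$, with parameters $\zeta,\eta\in(0,1]$. All other biases are integers.

**Definition (Runs).** Let $\epsilon(\tau)=C(1+\tau)^{2/3}$. A *$(\Gamma,C)$-run* is a family of nondecreasing, absolutely continuous functions $Y_v$ with $Y_v(0)=0$ such that, for $\tau\le\tau'$:

- **(R1)** $Y_v(\tau')-Y_v(\tau)\le\Gamma(\tau'-\tau)+\epsilon(\tau')$.
- **(R2)** $Y_v$ is constant on every interval on which $\xi_v<-\epsilon$.
- **(R3)** If $\xi_v>\epsilon$ on $(\tau,\tau')$, then $Y_v(\tau')-Y_v(\tau)\ge\tau'-\tau-\epsilon(\tau')$.

The run is *$(\omega,\Lambda)$-started* if $Y_{\rm start}(\Lambda)\ge\omega\Lambda$ and $Y_{\rm start}$ is constant after $\Lambda$.

### 5.3 Wiring

Given a relay system, choose $D\ge2$ with $\binom{2D}{D}\ge\sum_wM_{wv}$ for all $v$. For each node $v$, create these cells:

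- a source $\mathsf S_v$ with children $(\mathsf A_v,\mathsf R_v)$;
- a childless switch $\mathsf R_v$, the *register*;
- a switch $\mathsf A_v$ with one child $\mathsf B_v$;
- a complete binary tree of switches of depth $2D$, rooted at $\mathsf B_v$.

A leaf is *balanced* if its path from the root takes the first child exactly $D$ times. For each $w$, identify $M_{wv}$ balanced leaves of this tree with $\mathsf R_w$. Two siblings are never both balanced. In the tree of $\mathrm{out}$, call the two leftmost leaves $\mathsf O$ and $\mathsf Z$, in that order. Neither is balanced. Player $p_1$ is $r_{\mathsf O}$.

We make two additions to the lists.

- **(E1)** The list of $p_{\mathsf B_v}$ becomes $u_{\mathsf B_v}\succ h_{\mathsf R_v}\succ d_{\mathsf B_v}$, and this player is appended to the list of $h_{\mathsf R_v}$.
- **(E2)** The list of $p_1$ becomes $d_{\mathsf S_{\rm out}}\succ h_{\mathsf O}$, with means $1$ and $\nu$, and $p_1$ is appended to the list of $d_{\mathsf S_{\rm out}}$.

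A cell is *armed* if it is a source or a down switch. A *firing* of an armed cell $X$ starts from a stable matching. In its first round $p_X$ moves to $h_X$ and nobody else moves. It continues without mistakes until the matching is stable again.

**Lemma 1.** The stable matchings are exactly those in which each source lead holds $d_X$, each messenger holds $h_X$, and each switch is up or down. The player-optimal one has all switches up. A firing of $X$ has the following properties.

(a) The number of observations of $h_X$ by $p_X$ is geometric with mean $\sigma=1/(1-\lambda)$. If $X$ is a switch, it finishes up with probability $\pi_0$. Both outcomes depend only on the coins of $p_X$ and $q_X$.

(b) If the children start up, the $j$th finishes down with probability $\pi_j$. The first child's outcome does not depend on the second child.

(c) Down children stay down. No other switch changes, except that a firing of $\mathsf R_v$ can raise $\mathsf B_v$.

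(d) For each $j$ from zero to the number of children, the following has positive probability: the first $j$ children finish down, $X$ finishes up if it is a switch, and nothing else changes. If $\mathsf B_v$ is down, a firing of $\mathsf R_v$ raises both switches with positive probability.

These probabilities are rational and depend only on $\lambda$ and the local configuration. The length of a firing has an exponential tail.

*Proof.* Arm $d_X$ ranks $p_X$ first, and $u_X$ ranks $q_X$ first. So leads and partners get listed arms in every stable matching. It follows that each messenger gets $h_X$, and that the lead and partner of each switch share $u_X,d_X$. Conversely, in these matchings every arm that a player prefers to its own is held by a higher-ranked player.

Leads and partners always have a plausible listed arm. After the first round of a firing, therefore, only messengers move to unlisted arms. Such pulls never obstruct a listed player, so we can merge them into one state. Only the following players can move: those of $X$, the leads and partners of its up children, $p_{\mathsf B_v}$ and $q_{\mathsf B_v}$ if $X=\mathsf R_v$, and $p_1$ if $X=\mathsf S_{\rm out}$. Their positions form a Markov chain of bounded size whose transition probabilities are polynomials in $\lambda$. It is absorbing by Lemma 2 below.

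The lead holds $h_X$ until it is next active, and nobody else affects its moves or those of $q_X$. The messenger passes the first child $X'$ only after $q_{X'}$ has taken $u_{X'}$ while $p_X$ still holds $h_X$. In that case $X'$ stays down. This gives (a)–(c).

For (d), activate one player per round. The order $r_X,p_{X'},q_{X'}$ lowers the first child $X'$ that is up, and it can be repeated. The order $q_X,p_X,r_X$ then raises $X$ and ends the firing; for a source, omit $q_X$. To raise both $\mathsf R=\mathsf R_v$ and $\mathsf B=\mathsf B_v$, use $q_{\mathsf R},r_{\mathsf R},p_{\mathsf R},p_{\mathsf B},q_{\mathsf B},p_{\mathsf B},r_{\mathsf R}$. ∎

## 6 Conclusion

The stable regret of CA-TS is $O(\log T)$ in every market, but even the sign of its leading coefficient is undecidable. Our markets are very large, have many stable matchings, and use exactly tuned means, including $0$ and $1$. We do not settle whether the coefficient is computable for generic means or when the stable matching is unique.

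## References

- H. Ackermann, P. Goldberg, V. Mirrokni, H. Röglin and B. Vöcking. Uncoordinated two-sided matching markets. *SIAM J. Comput.*, 2011.
- S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013. arXiv:1209.3353.
- G. Andrade, R. Frongillo and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.
- E. Asarin, O. Maler and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoret. Comput. Sci.*, 1995.
- S. Basu, K. A. Sankararaman and A. Sankararaman. Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. *ICML*, 2021.
- M. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci.*, 1995.
- S. Das and E. Kamenica. Two-sided bandits and the dating market. *IJCAI*, 2005.
- L. Fan and P. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.
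- D. Gale and L. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly*, 1962.
- D. Gamarnik and D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Ann. Appl. Probab.*, 2009.
- D. Gamarnik and D. Katz. Stability of Skorokhod problem is undecidable. arXiv:1007.1694, 2010.
- E. Kaufmann, N. Korda and R. Munos. Thompson sampling: An asymptotically optimal finite-time analysis. *ALT*, 2012.
- F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.
- F. Kong, J. Yin and S. Li. Thompson sampling for bandit learning in matching markets. *IJCAI*, 2022. arXiv:2204.12048.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- L. Liu, H. Mania and M. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.
- L. Liu, F. Ruan, H. Mania and M. Jordan. Bandit learning in decentralized matching markets. *JMLR*, 2021.
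- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- A. Sankararaman, S. Basu and K. A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. *AISTATS*, 2021.
- L. Xu, G. Ma, P. Weng and Z. Xia. Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963, 2026.
- Y. Zhang, S. Wang and Z. Fang. Matching in multi-arm bandit with collision. *NeurIPS*, 2022.

## A Proof Sketch of Theorem 2

Let $n_X$ count the observations of $h_X$ by $p_X$, and call $\ell_X=\kappa_Xn_X$ the *level* of $X$. An armed cell fires with probability of order $2^{-\ell_X}$ per round. So the armed cell of lowest level usually fires next, and the sources fire at a steady rate in $\log t$ (Lemma 4).

Suppose $\mathsf S_v$ lowers both its children. If $\mathsf A_v$ fires first, it can lower $\mathsf B_v$, and $\mathsf R_v$ can then undo this. If $\mathsf R_v$ goes up first, no such cancellation is possible. When $\mathsf B_v$ stays down, its tree gives each register $\mathsf R_w$ a number of observations proportional to $M_{wv}$ on average. The cancellation counts therefore form a run of the relay system (Lemmas 5 and 6).

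A relay system can simulate the counter machine (Lemma 7). At the node $\mathrm{start}$, two nearly tied levels fluctuate for a long time and then separate, which gives a reset signal. The node $\mathrm{out}$ determines how often $p_1$ is displaced and how long $\mathsf Z$ stays down.

## B Proof of Theorem 1

Only a mistake can disturb a stable matching. Charge each unstable round to the latest mistake, or to the first round. By Lemma 2, each mistake is charged at most $H$ rounds in expectation. Lemma 3 with $V=T$ then bounds $\mathbb E\,U(T)$.

For uniform integrability, fix $i,j,k$, and consider mistaken pulls of $a_j$ made while $p_i$ has exactly $k$ observations of it. Each is accepted if all other players delay. So an $m$th such mistake occurs with probability at most $(1-\lambda^{N-1})^{m-1}$. By Lemma 2 and Minkowski's inequality, their total charge has $L^2$ norm $O(1)$.

Summing over $i$, $j$ and $k<k^*$, with $k^*$ from Lemma 3, gives $L^2$ norm $O(\log T)$. The remaining charges have expectation $O(1)$. Thus $U(T)/\log T$ is bounded by an $L^2$-bounded sequence plus a sequence tending to zero in $L^1$. ∎

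**Lemma 2.** Without mistakes, the expected time to reach a stable matching from any vector of pulls is at most $H$. By the Markov property, this time has an exponential tail.

*Proof.* Call a player *rising* if it prefers its best plausible arm to its current pull. Suppose exactly the rising players are active in each round. Then pulls only improve, and each player's pull is at least as good as every arm previously plausible for it.

Suppose $p_i$ is rising toward arm $a$ after $t\ge1$ steps. At all earlier steps, $a$ was held by someone ranked above $p_i$. Hence everyone who has moved to $a$ also ranks above $p_i$. Since $a$ is now plausible for $p_i$, there are two cases. Either $a$ was initially occupied and is vacant for the first time, or an initially rejected player holds its initial arm $a$ for the first time.

The initially occupied arms and initially rejected players number $N$ in total. So within $N+1$ steps nobody is rising. This schedule has probability at least $\min\{\lambda,1-\lambda\}^{N(N+1)}$.

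Once nobody is rising, holders do not move, so each arm's holder can only improve and nobody becomes rising. A rejected player moves down its ranking with probability $1-\lambda$ per round. After at most $NK$ such moves nobody is rejected, and the matching is stable. ∎

**Lemma 3.** Take any set of at most $V\ge2$ rounds, each selected using only the earlier history. The expected number of mistakes in these rounds is $O(NK\lambda^{1-N}\Delta^{-2}\log V)$. Those that pull an arm with at least $k^*=\lceil8\Delta^{-2}\log(9V/\Delta^2)\rceil$ observations have an expected number bounded independently of $V$.

*Proof.* Let $a_{j'}$ be the best plausible arm of $p_i$, and put $y=\mu_{i,j'}-\Delta/2$. Let $P_k$ be the posterior probability that this arm's sample exceeds $y$ after $k$ observations.

First consider mistakes in which all plausible samples are at most $y$. If instead only the sample of $a_{j'}$ exceeds $y$ and all other players delay, then $a_{j'}$ is observed. So, given the history, such a mistake is at most $\lambda^{1-N}(1/P_k-1)$ times as likely as an observation of $a_{j'}$. By Lemma 8, these mistakes number $O(NK\lambda^{1-N}\Delta^{-2}\log(2/\Delta))$ in expectation.

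Every other mistake pulls an arm $a_j$ whose sample exceeds $\mu_{i,j}+\Delta/2$. After $k$ observations, the expected posterior probability of this is at most
$$\mathbb P\big(\mathrm{Bin}(k,\mu_{i,j}+\Delta/2)\le\mathrm{Bin}(k,\mu_{i,j})\big)\le e^{-k\Delta^2/8},$$
by the Beta–binomial identity and Hoeffding's inequality. Those with $k\ge k^*$ therefore number at most $V\sum_{k\ge k^*}e^{-k\Delta^2/8}\le1$ per pair in expectation. Those with $k<k^*$ number at most $\lambda^{1-N}k^*$ per pair, since each is accepted with probability at least $\lambda^{N-1}$.

This proves the first claim when $V\ge1/\Delta$. Otherwise use the trivial bound $NV$. ∎

## C Proof of Theorem 2

We first introduce notation, then prove the theorem from Lemmas 4–7, and then prove those lemmas. Recall that $n_X$ counts the observations of $h_X$ by $p_X$, and that $\ell_X=\kappa_Xn_X$.

**Time.** Let $\gamma>0$ be the product of the probabilities of three outcomes in Lemma 1:

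- $\mathsf S_v$ lowers both children;
- $\mathsf A_v$ goes up and lowers $\mathsf B_v$;
- $\mathsf R_v$ raises itself and $\mathsf B_v$.

Put $\Gamma=\lceil1/(\gamma\pi_0)\rceil$, which depends only on $\lambda$, and $\beta=\sigma(\pi_1\pi_2/\pi_0^2)^D$. All sources share one value $\kappa_{\mathsf S}$. The *time* of round $t$ is
$$\tau=(\log_2t)/\kappa,\qquad \kappa=\sigma\kappa_{\mathsf S}/(\gamma\beta).$$
A statement holds *at scale $L$* if it holds for all $\tau\le L$ outside an event of probability $O(L^{-1/20})$. Implicit constants in these statements do not depend on $\zeta$ or $\eta$.

**Excursions.** An *excursion* runs from a departure from a stable matching to the next stable matching. It is *regular* if it is a firing of some $X$ and, at its start,
$$\ell_X\le\ell_{X'}+\tau^{1/4}\quad\text{for every armed }X'.\tag{1}$$
The rounds before the first stable matching count as an irregular excursion.

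**Sweeps.** A stable matching is *resting* if all switches other than $\mathsf Z$ are up. A *sweep* of $v$ starts when $p_{\mathsf S_v}$ alone leaves a resting matching, and ends at the next resting matching. By Lemma 1, $\mathsf Z$ affects no other switch's outcome in a firing. We ignore its regular firings when discussing sweeps.

Order the switches other than $\mathsf Z$ as follows. All $\mathsf R_w$ and $\mathsf A_w$ come first. The remaining *tree cells* follow, children before parents. A sweep is *clean* if its excursions are regular, it contains only one source firing, and a tree cell fires only when all earlier switches are up.

After its source firing, a clean sweep has two stages. First, $\mathsf A_v$ and $\mathsf R_v$ fire until both are up. Then, if $\mathsf B_v$ is down, there is a *cascade*: the earliest down switch fires repeatedly until the matching is resting. At most one register is down at any time during a cascade, so a cascade is a fixed finite Markov chain.

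A clean sweep is *cancelled* if $\mathsf B_v$ goes down but no cascade follows.

**Means of a sweep.** We may draw fresh arrays of coins for each cascade, and within each sweep for the source firing and for the $k$th first-stage firing of each of $\mathsf A_v,\mathsf R_v$. This does not change the law of the process.

By Lemma 1, these arrays determine the following quantities in a clean sweep, whatever the order of its first stage:

- the increase of $n_{\mathsf A_v}$, with mean $\sigma\pi_1/\pi_0$;
- the first-stage increase of $n_{\mathsf R_v}$, with mean $\sigma\pi_2/\pi_0$;
- whether $\mathsf B_v$ ever goes down, which has some probability $\bar\pi\ge\gamma$.

Here the means refer to the functions of the arrays, which are i.i.d. over all sweeps of $v$.

In a cascade, $\mathsf B_v$ fires between $1$ and $1/\pi_0$ times in expectation. Let $\beta_v$ be $\beta$ times this expectation. Apart from $\mathsf Z$, children are up when their parent fires, so each firing causes on average $\pi_j/\pi_0$ firings of the $j$th child. Hence a cascade increases $n_{\mathsf R_w}$ by $\beta_vM_{wv}$ in expectation.

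Let $Y_v(\tau)$ be $\beta_v$ times the number of cancelled sweeps of $v$ by time $\tau$. Define the rationals
$$\varrho_v=\frac{\bar\pi\beta_v}{\gamma\beta}\ge1,\qquad \alpha=\frac{\sigma\pi_1}{\pi_0\gamma\beta},\qquad \alpha_w=\frac{\sigma\pi_2}{\pi_0\gamma\beta}+\sum_vM_{wv}\varrho_v>b_w.$$
Give all registers one value $\kappa_{\mathsf R}$, and set
$$\kappa_{\mathsf A_w}=\kappa_{\mathsf R}(\alpha_w-b_w)/\alpha.\tag{2}$$
Choose the integer $\kappa_{\mathsf R}$ so that these values are positive integers when $\zeta,\eta\in\{0,1\}$. Only two means depend on $\zeta,\eta$, and both stay in a compact subset of $[1/2,1)$. So the rankings are fixed and $\Delta$ is bounded below.

**Main proof.** Put $\delta=1/(16\Gamma)$. Take $\omega$ from Lemma 6, take the relay system from Lemma 7, and wire it. Choose the values $\kappa_X$ by (2) and Lemma 5. The means of $p_1$ and the value $\kappa_{\mathsf Z}$ are fixed below, independently of $n$.

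Lemmas 6 and 7 now give constants $C,C'$. By (2), each of $\zeta,\eta$ is a computable, strictly monotone function of one mean. Given $n$, we can therefore compute rational values of these two means such that
$$|1/\zeta-n|\le1/200,\qquad 0<\eta\le1/C,\qquad \eta^{-2}\ge CC'n^6.$$
This defines $\mathcal M_n$. Write $Y=Y_{\rm out}$ and $\varrho=\varrho_{\rm out}$. By the two lemmas, on an event $\mathcal G$ of probability at least $1-\delta$,
$$\begin{cases}Y\text{ is bounded}&\text{if }n\in\mathcal H,\\ Y(\tau')-Y(\tau)\ge\tau'-\tau-o(\tau')\text{ for }\tau\le\tau'&\text{if }n\notin\mathcal H.\end{cases}\tag{3}$$
By Borel–Cantelli, the estimates at scale $L$ almost surely hold for all large dyadic $L$. In particular, (5) below shows that almost surely $0\le Y\le\Gamma\tau+o(\tau)$ and that $\mathrm{out}$ has $(\varrho\tau-Y)/\beta_{\rm out}+o(\tau)$ cascades.

*The regret of $p_1$.* Let $W$ count the rounds in which $p_1$ does not hold $h_{\mathsf O}$. Let $G$ count those in which it holds $d_{\mathsf S_{\rm out}}$. In clean sweeps, such rounds occur only in firings of $\mathsf S_{\rm out}$ and $\mathsf O$. By Lemma 5 and the law of large numbers, almost surely
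$$G=G_0\tau+o(\tau),\qquad W=W_0\tau+W_1(\varrho\tau-Y)+o(\tau).$$
The rationals $W_0\ge G_0>0$ and $W_1>0$ do not depend on the means. Set
$$\nu=\frac{G_0}{W_0+W_1(\varrho-1/2)}\in(0,1).$$
Then $\nu W-G=\nu W_1(\tau/2-Y)+o(\tau)$. Take the unlisted means of $p_1$ below $\nu W_1/(8(W_0+W_1\varrho))$.

Let $\mathcal R$ be $T\nu$ minus the sum of the means of the arms held by $p_1$, so that $R_1(T)=\mathbb E\mathcal R$. Almost surely,
$$\frac38-\frac Y\tau-o(1)\le\frac{\mathcal R}{\nu W_1\tau}\le\frac12-\frac Y\tau+o(1).$$
Since $|\mathcal R|\le U(T)$, Theorem 1 lets us apply Fatou's lemma in both directions. By (3), the ratio $R_1(T)/(\nu W_1\tau)$ has lower limit at least $3/8-\delta\Gamma=5/16$ if $n\in\mathcal H$. It has upper limit at most $-1/2+\delta\le-7/16$ otherwise.

*The time away from the player-optimal matching.* Call a cascade of $\mathrm{out}$ *marked* if, according to its coins, some firing of the parent of $\mathsf Z$ would lower $\mathsf Z$ were it up. This has positive probability.

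By Lemmas 1(a) and 4(a), $n_{\mathsf Z}$ equals $\sigma/\pi_0$ times the number of times $\mathsf Z$ has gone down, up to $o(\tau)$. If $\mathsf Z$ went down once per marked cascade, its level would therefore be, up to $o(\tau)$,
$$\phi(\tau)=\kappa_{\mathsf Z}W_2(\varrho\tau-Y(\tau)),$$
where $W_2>0$ does not depend on the means. Take $\kappa_{\mathsf S}$ large enough that $\kappa\ge W_2\varrho$. Choose $\kappa_{\mathsf Z}$, with $2^{-\kappa_{\mathsf Z}}$ rational, so that
$$\kappa_{\mathsf Z}W_2(\varrho-1)<\kappa<\kappa_{\mathsf Z}W_2\varrho.$$

Fix $\varepsilon>0$. For large times, (1) and Lemmas 4 and 5 give two comparisons.

- While $\ell_{\mathsf Z}\le(1-\varepsilon)\kappa\tau$, the switch $\mathsf Z$ is up when each clean sweep starts. So $\ell_{\mathsf Z}$ grows at least as much as $\phi$, up to $o(\tau)$.
- While $\ell_{\mathsf Z}\ge\kappa\tau/2$, it does not fire inside a clean sweep. So $\ell_{\mathsf Z}$ grows at most as much as $\phi$, up to $o(\tau)$.

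Apply each comparison from the last time its condition failed. On $\mathcal G$, (3) gives $\liminf\ell_{\mathsf Z}/(\kappa\tau)\ge1$ if $n\in\mathcal H$. Otherwise it gives
$$\limsup\frac{\ell_{\mathsf Z}}{\kappa\tau}\le\max\Big\{\frac12,\frac{\kappa_{\mathsf Z}W_2(\varrho-1)}{\kappa}\Big\}<1.$$
Every other switch has level at most $\kappa\tau/3+o(\tau)$. By Lemma 4, switch $X$ is down in $2^{\ell_X+o(\tau)}$ stable rounds, and there are $O(\tau^2)$ unstable rounds. Since $T=2^{\kappa\tau}$, both claims about $\bar U$ follow. ∎

**Lemma 4.** At scale $L$, there are at most $L^2$ unstable rounds, and:

(a) irregular excursions have total length $O(L^{1/4})$;

(b) $\ell_X=\log_2(1+t_X)+O(L^{1/4})$, where $t_X$ counts the stable rounds so far in which $X$ was armed. In particular, sources have level $\kappa\tau+O(L^{1/4})$.

*Proof.* Stop the process once $L^2$ rounds have been unstable or contained a mistake. By Theorem 1 and Lemma 3, this happens before time $L$ with probability $O(1/L)$. Until then, $n_X\le L^2$.

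By Lemma 2 and a union bound, we may assume that the first round and every mistake are followed within $O(\log L)$ rounds by stability or another mistake. Draw each pair's sequence of observations in advance. By Hoeffding's inequality, we may assume that for all $k\ge L^{1/8}$ the first $k$ observations have average within $k^{-1/3}$ of their mean.

Call a round *smooth* if the previous matching is stable and every player has at least $L^6$ observations of its arm in that matching. There are $O(L^6)$ other rounds.

In a smooth round, the plausible arms of an armed lead are $d_X$ and $h_X$, with posteriors $\mathrm{Beta}(a,b)$ and $\mathrm{Beta}(1,n_X+1)$. It moves to $h_X$ with probability
$$f_X=(1-\lambda)\prod_{l=0}^{n_X}\frac{b+l}{a+b+l}=\Theta(2^{-\ell_X}),\tag{4}$$
because each factor is $2^{-\kappa_X}(1+O(L^{-2}))$. Each such move increases $n_X$, so $\mathbb E\sum_tf_X\le L^2$, where the sum is over smooth rounds. Every other player either has one plausible arm or holds an arm of mean $1$.

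Call a mistake *bad* unless it is the lone move of an armed lead in a smooth round and satisfies (1). The bad mistakes fall into five classes.

1. *Mistakes in nonsmooth rounds or before time $L^{1/8}$.* Their expected number is $O(L^{1/8})$ by Lemma 3.

2. *Pulls of arms with fewer than $L^{1/8}$ observations.* Each is accepted with probability at least $\lambda^{N-1}$, so their expected number is $O(L^{1/8})$.

3. *Other mistakes by holders of mean-$1$ arms.* After $k$ observations, that arm's sample has distribution function $x^{k+1}$. Another sample $\theta\sim\mathrm{Beta}(a,b)$ beats it with probability
$$\mathbb E\theta^{k+1}\le\frac4{k^2}\,\mathbb E(1-\theta)^{-2}=\frac{4(a+b-1)(a+b-2)}{k^2(b-1)(b-2)}=O(k^{-2}).$$
Each $k$ occurs in at most one such round per player, so the total is $O(1)$.

4. *Simultaneous moves of two leads in smooth rounds.* Since $f_Xf_{X'}\le f_X^2+f_{X'}^2$, it suffices to note that $\mathbb E\sum_tf_X^2=O(\sum_k2^{-\kappa_Xk})=O(1)$.

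5. *Violations of (1) in smooth rounds after time $L^{1/8}$.* Here (4) gives $f_X=O(2^{-L^{1/32}})f_{X'}$, so the expected number is $O(L^22^{-L^{1/32}})$.

By Markov's inequality, there are at most $L^{1/5}$ bad mistakes at scale $L$. An excursion contains at most one mistake that is not bad. So the excursions with a bad mistake have total length $O(L^{1/5}\log L)$, which proves (a).

For (b), Markov's inequality gives $\sum_tf_X\le L^3$ at scale $L$. Levels never decrease, so (4) gives $t_X=O(L^6+L^32^{\ell_X})$.

Conversely, by (4), the expected number of moves of $p_X$ to $h_X$ in smooth rounds where $X$ is armed and $\ell_X\ge\log_2t_X+L^{1/4}$ is
$$O\Big(2^{-L^{1/4}}\sum_{k\le2^{\kappa L}}1/k\Big)=O(1/L).$$
So we may assume that there are none. A firing adds $O(\log L)$ to $n_X$, and all excursions with a bad mistake add $O(L^{1/4})$ in total. This gives the upper bound on $\ell_X$. ∎

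**Lemma 5.** There are integers $\kappa_X$ for the tree cells such that the following holds at scale $L$, for every sufficiently large integer $\kappa_{\mathsf S}$.

- Every switch other than $\mathsf Z$ has level at most $\kappa\tau/3+O(L^{1/4})$.
- Only $O(L^{1/4})$ sweeps are not clean.
- Excursions outside clean sweeps, other than regular firings of $\mathsf Z$, have total length $O(L^{1/3})$.

*Proof.* Call a maximal sequence of consecutive regular switch firings a *block*, again ignoring $\mathsf Z$. Whichever switch fires, Lemma 1(d) with $j=0$ gives a fixed positive probability that the number of down switches decreases or the excursion is irregular. So, given the past, the total length of the excursions in a block has an exponential tail that depends only on $\lambda$ and the wiring.

At scale $L$, each block therefore has length $O(\log L)$, and the first $J$ blocks have total length at most $C_1J+O(\log L)$. Each block follows a source firing or an irregular excursion. By Lemma 4, each source has $n_{\mathsf S_v}=\sigma\tau/(\gamma\beta)+O(L^{1/4})$. Hence every switch $X\ne\mathsf Z$ has
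$$n_X\le C_0\tau+O(L^{1/4}),$$
where $C_0$ does not depend on the means.

Take $\kappa_{\mathsf S}$ so large that $\kappa\ge3C_0\kappa_X$ for these switches. This gives the first claim. By (1), after time $O(L^{1/4})$ regular source firings occur only from resting matchings. A Chernoff bound for the geometric variables in Lemma 1(a) then gives at least $\tau/(2\gamma\beta)-O(L^{1/4})$ sweeps of each node.

Fix a tree cell $X$ of node $v$. Consider the outcomes in which $\mathsf S_v$ lowers only $\mathsf A_v$, then $\mathsf A_v$ goes up and lowers $\mathsf B_v$, and each ancestor of $X$ in the tree in turn leaves both children down at its next firing. By Lemma 1, each sweep has conditional probability bounded below of containing a firing of $X$, an irregular excursion, or a second source firing. The last two affect $O(L^{1/4})$ sweeps. Another Chernoff bound gives
$$n_X\ge c_0\tau-O(L^{1/4}),$$
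where $c_0>0$ does not depend on the means.

Choose each tree cell's $\kappa_X$ to be at least $2C_0/c_0$ times the values of all earlier switches, and choose $\kappa_{\mathsf S}$ afterwards. After time $O(L^{1/4})$, (1) then makes every sweep without an irregular excursion clean. What remains consists of the irregular excursions and $O(L^{1/4})$ blocks and source firings, of total length $O(L^{1/4}\log L)$. ∎

**Lemma 6.** For every $\delta>0$ there is $\omega>0$, independent of the relay system, with the following property. For each market above there is $C$ such that, whenever $\eta\le1/C$, with probability at least $1-\delta$ the moving averages $\int_{\tau-1}^\tau Y_v$ form a $(\Gamma,C)$-run that is $(\omega,\Lambda)$-started for some $\Lambda\ge\eta^{-2}/C$.

*Proof.* The variables attached to the coin arrays are i.i.d. with exponential tails. At scale $L$, each is $O(\log L)$ and their partial sums are within $O(L^{2/3})$ of their means. By Lemmas 4 and 5, up to errors $O(L^{2/3})$,
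$$\#\{\text{sweeps of }v\}=\frac{\tau}{\gamma\beta},\qquad \beta_v\,\#\{\text{cascades of }v\}=\varrho_v\tau-Y_v.\tag{5}$$
With the same error, $n_{\mathsf A_w}=\alpha\tau$ and $n_{\mathsf R_w}=\alpha_w\tau-\sum_vM_{wv}Y_v$. By (2),
$$\ell_{\mathsf R_w}-\ell_{\mathsf A_w}=\kappa_{\mathsf R}\,\xi_w+O(L^{2/3}).\tag{6}$$
Take a union bound over dyadic $L\ge L_0$, with $L_0$ large. With probability at least $1-\delta/2$, all these errors at time $\tau$ are $O((1+\tau)^{2/3})$.

Property (R1) follows from (5), since $\beta_v/(\gamma\beta)\le\Gamma$.

If $\xi_v<-\epsilon$ and $C$ is large, then (1) and (6) forbid $\mathsf A_v$ to fire while $\mathsf R_v$ is down. So no clean sweep is cancelled, which gives (R2).

If $\xi_v>\epsilon$, then $\mathsf A_v$ fires first. Every clean sweep whose arrays give the three outcomes defining $\gamma$ is then cancelled. Since $\beta_v\ge\beta$, this gives (R3). By (R1), passing to moving averages only enlarges $C$.

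It remains to show that the run is started. The register of $\mathrm{start}$ lies in no tree. By Lemma 5, during the $k$th sweep of that node,
$$\ell_{\mathsf R_{\rm start}}-\ell_{\mathsf A_{\rm start}}=S_k+O(1+k^{1/3}),$$
where $S_k$ is a random walk. Its steps are linear combinations of two fixed variables with exponential tails, and have mean $-m=-\kappa_{\mathsf R}\gamma\beta\eta$. Their variance $s^2$ is bounded below, because a step is zero if the source lowers nothing and at most $-1$ if it lowers only $\mathsf A_{\rm start}$.

Put $k_0=s^2/m^2$. By Donsker's theorem, as $\eta\to0$ the process $S_{\lfloor k_0y\rfloor}/(mk_0)$ converges to standard Brownian motion with drift $-1$. The limit is almost surely positive on some subinterval of $[0,1]$. Kolmogorov's inequality on dyadic blocks also gives
$$\mathbb P(S_k>-mk/2\text{ for some }k\ge y_1k_0)=O(1/y_1),$$
with an absolute constant. Hence there are $y_0>0$ and $y_1\ge1$, depending only on $\delta$, such that for small $\eta$ both of the following hold with probability at least $1-\delta/2$:

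- $S_k\ge y_0mk_0$ for at least $y_0k_0$ consecutive indices $k\le k_0$;
- $S_k\le-mk/2$ for all $k\ge y_1k_0$.

Since $k_0=\Theta(\eta^{-2})$, both margins dominate $O(1+k^{1/3})$ and the slack in (1). The first stretch thus adds at least $\gamma\beta y_0k_0/2$ to $Y_{\rm start}$, and no sweep after number $y_1k_0$ is cancelled. Take $\Lambda=2\gamma\beta y_1k_0$ and $\omega=y_0/(4y_1)$. ∎

**Lemma 7.** For every integer $\Gamma\ge1$ and every $\omega>0$ there is a relay system with the following property. For each $C$ there is $C'$ such that, if $|1/\zeta-n|\le1/200$ and $\Lambda\ge C'n^6$, then every $(\omega,\Lambda)$-started $(\Gamma,C)$-run eventually has $\xi_{\rm out}<-\epsilon$ if $n\in\mathcal H$, and eventually has $\xi_{\rm out}>\epsilon$ otherwise.

*Proof.* Say that $f$ has *slope in $[a,b]$* if $f(\tau')-f(\tau)$ lies between $a(\tau'-\tau)$ and $b(\tau'-\tau)$, up to $O(\epsilon(\tau'))$. Implicit constants in error terms may depend on $C$ but not on $n$.

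**Tracking a maximum.** Suppose each node $v$ in a set $J$ has $\xi_v=f_v-S+O(\epsilon)$, where $S=Q\sum_{v\in J}Y_v$, $f_v(0)=0$, and $f_v$ has slope in $[0,Q]$. Then
$$S=\max_{v\in J}f_v+O(\epsilon).\tag{7}$$
By (R2), $S$ increases only while $S\le\max_vf_v+O(\epsilon)$, which gives the upper bound. For the lower bound, fix $v$ and consider the last time that $\xi_v\le\epsilon$. At that time $S\ge f_v-O(\epsilon)$. By (R3), $S$ has since grown at least as much as $f_v$, up to $O(\epsilon)$.

In particular, $Y_{\rm in}=\zeta\tau+O(\epsilon)$.

**Rules.** A *rule* $j$ is a node together with an integer vector $\mathbf c_j$ and a *guard* $g_j$. The *variables* are the coordinates of $\sum_jY_j\mathbf c_j$. A guard is the minimum of finitely many integer linear forms in $\tau$, $Y_{\rm in}$, $Y_{\rm start}$ and the variables. We describe it by the condition that all these forms be positive, clearing denominators where needed.

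Any finite set of rules can be implemented so that $\xi_j=g_j+O(\epsilon)$. By (R1), all the forms have slope in $[-B,B]$ for some integer $B$. For each rule $v$ and for $v\in\{\mathrm{in},\mathrm{start}\}$, add a node $\bar v$ with
$$\xi_{\bar v}=\Gamma\tau-Y_v-QY_{\bar v}.$$
For each form $f$ in $g_j$, add a node $(j,f)$, and set
$$\xi_{j,f}=B\tau-f-Q\sum_{f'}Y_{j,f'},\qquad \xi_j=B\tau-Q\sum_{f'}Y_{j,f'}.$$
In $-f$, replace every $Y_v$ that has a positive coefficient by $\Gamma\tau-QY_{\bar v}$. Take the integer $Q$ at least as large as $\Gamma$, $2B$ and all the resulting biases. This is a relay system.

By (7) applied to $\bar v$, each replacement changes the value by $O(\epsilon)$. By (7) again, $Q\sum_fY_{j,f}=B\tau-g_j+O(\epsilon)$, as required. After enlarging $C$, (R2) and (R3) hold with $g_j$ in place of $\xi_j$.

An *assignment* $y\leftarrow f$ under a condition is a pair of rules. One increases the variable $y$ when the condition holds and $y<f$. The other decreases it when the condition holds and $y>f$. Suppose no other rule changes $y$. Considering the last time that $|y-f|\le\epsilon$ gives two facts.

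- If the condition holds with margin $\epsilon$ and $f$ has slope in $[-1/2,1/2]$, then $|y-f|$ falls to $O(\epsilon)$ within twice its initial value in time, and stays there.
- If $f$ is constant, then regardless of the condition $y$ can only move toward $f$ or within $\epsilon$ of it.

**The clock.** Regard two variables as a point $z\in\mathbb C$, and define $a$ by $e^{2\pi a}=6$. Cover the punctured plane by finitely many narrow, overlapping open cones with rational sides. For each cone, add a rule guarded by membership in it, whose vector is nearly parallel to $(a+i)z$ throughout the cone.

While $|z|$ is much larger than $\epsilon$, every rule that can run pushes $z$ in nearly this direction. With narrow enough cones, $z$ turns counterclockwise and $|z|$ grows by a factor in $[5,7]$ per turn. By compactness, some guard is always at least a fixed multiple of $|z|$, and remains so while $z$ moves a small fixed multiple of $|z|$. So (R1) and (R3) show that turning through any fixed angle takes time $\Theta(|z|)$. These constants depend only on the cones, their vectors and $\Gamma$.

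**The machine.** Encode a configuration as
$$\mathbf e=(1,\ \text{indicator vector of the state},\ \text{first counter},\ \text{second counter}),$$
and let the halting state loop forever. Use two vectors $x,x'$ of variables of this shape, and write $x_0$ for the first coordinate of $x$.

A *case* specifies the state and which counters are zero. It determines the change $\mathbf d$ of $\mathbf e$ in one step. If $\|x/x_0-\mathbf e\|_\infty\le1/100$, comparing coordinates with $x_0/2$ identifies the case with margin $0.49x_0$. Add these coordinatewise assignments:

- $x'\leftarrow4(x+x_0\mathbf d)$ when $z$ is in the first quadrant and $x$ passes the comparisons for the case;
- $x\leftarrow x'$ when $z$ is in the third quadrant.

The node $\mathrm{out}$ is a rule with zero vector and guard $x_0-8x_{\rm halt}$.

**The reset.** Add the condition $Y_{\rm start}<\omega'\tau$ to the clock rules and to these assignments. Under the opposite condition $Y_{\rm start}>\omega'\tau$, make the following assignments:

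- $z\leftarrow\tau/2$;
- $\vartheta Y_{\rm in}$ to $x_0$ and to the initial-state coordinate of $x$;
- $\vartheta\tau$ to the first counter of $x$;
- $0$ to all other variables.

The small positive rationals $\omega'$ and $\vartheta\le1/2$ are fixed next.

At time $\Lambda$, all variables and reset targets have size at most $C_1\Lambda+O(\epsilon)$, where $C_1$ depends only on $\Gamma$ and the rule vectors. Take $\omega'\le\omega/(8C_1+2)$. The reset condition then holds from $\Lambda$ until
$$\tau_1=Y_{\rm start}(\Lambda)/\omega'\ge(8C_1+2)\Lambda,$$
and never afterwards. After $\Lambda$, its margin is at most $\epsilon$ only within $O(\epsilon(\tau_1))$ of $\tau_1$. So the reset completes. When the other rules take over,
$$z=\tau_1/2+O(\epsilon),\qquad x_0=\vartheta\zeta\tau_1+O(\epsilon),$$
and $x/x_0$ is within $1/200+O(n^2\tau_1^{-1/3})$ of the initial configuration on input $n$.

**The simulation.** We argue by induction on the number $k$ of completed turns. In the next turn, each quadrant lasts $\Omega(5^k\tau_1)$. Also $\tau=O(|z|)=O(7^k\tau_1)$, so $\epsilon=O((7^k\tau_1)^{2/3})$. The induction hypothesis is that $x_0$ is within a factor $2$ of $4^k\vartheta\tau_1/n$, and that $x/x_0$ is within $1/100$ of the $k$th configuration.

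The counters are at most $n+k$, so the assignments must move their variables by $O(\vartheta(k+1)4^k\tau_1)$. For small $\vartheta$, independent of $n$ and $C$, they finish within their quadrants. The two groups of assignments never run together, so each has constant targets. One turn therefore replaces $x$ by
$$4(x+x_0\mathbf d)+O(\epsilon).$$
The exact map preserves the error $x/x_0-\mathbf e$. The last term changes this error, and the relative error of $x_0$, by
$$O\Big(\frac{(n+k)\epsilon}{x_0}\Big)=O\Big(n(n+k)\big(7^{2/3}/4\big)^k\tau_1^{-1/3}\Big).$$
Since $7^{2/3}<4$, these changes sum to $O(n^2\tau_1^{-1/3})$. For large $C'$, the induction continues forever.

Finally, let $u$ be the value of $x_0$ at the start of a turn. During that turn, each coordinate of $x$ stays between its old and new values, up to $O(\epsilon)=o(u)$. If the machine never halts, then $g_{\rm out}\ge u-0.32u-o(u)$. Once it has halted, $g_{\rm out}\le4u-7.92u+o(u)$. Since $\xi_{\rm out}=g_{\rm out}+O(\epsilon)$, the lemma follows. ∎

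## D Technical Lemmas

**Lemma 8** (Agrawal and Goyal [2013], Lemma 4 of the arXiv version, with Pinsker's inequality). Let $0<y<\mu\le1$ and $d=\mu-y$. Starting from a uniform prior, let $P_k$ be the posterior probability of $(y,1]$ after $k$ independent $\mathrm{Bernoulli}(\mu)$ observations. Then $\mathbb E[1/P_k]-1\le3/d$ for $k<8/d$, and otherwise
$$\mathbb E[1/P_k]-1=O\Big(e^{-d^2k/2}+\frac{e^{-2d^2k}}{(k+1)d^2}+\frac1{e^{d^2k/4}-1}\Big).$$
Consequently, $\sum_{k\ge0}(\mathbb E[1/P_k]-1)=O(d^{-2}\log(2/d))$.
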